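\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\eE}{\mathbb{E}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\qm}{q_{\wedge}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Recovery for the\\ Topic Modeling Approach to Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Ding, Ishwar and Saligrama for learning shared latent rankings from pairwise comparisons. One elementary tail bound controls the users, their comparisons and the random projections, and one first-order inequality controls the regression. The published sample complexity bound needs a correction, since it is false when the number $N$ of comparisons per user is very large. We prove it, with its original constants, for all $N$ up to an explicit threshold $N_0$, and with $N_0$ in place of $N$ beyond that. The threshold is at least the number of item pairs, and is the cube of that number when pairs are sampled uniformly. When the users' weights are fixed, the same proof gives the published bound for every $N$.
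\end{abstract}

\section{Introduction}

Pairwise preferences collected from many users seldom agree with a single ranking. \citet{DIS15} (denoted by DIS) model them by $K$ latent rankings, which each user mixes in her own proportions. Their main result, Theorem~2, states that a random projection algorithm recovers the rankings exactly from sufficiently many users and projections, and gives explicit bounds on both numbers. Its proof passes through twelve auxiliary statements and two results imported from earlier papers. Our aim is a simpler proof for the same algorithm.

The main simplification is to measure deviations on the \emph{square-root scale}. The data are generated in stages: first the users' weights, then one half of the comparisons, then the other. On this scale the stages combine by adding one number for each, and no variance has to be computed. The same bound also counts the votes of the random projections. A second simplification is to analyze regression and rounding together. The sampling probability of an item pair then cancels, and no separate probability estimate is needed for these steps. As a result, one of the two conditions that DIS place on the number of users disappears, and fewer projections suffice.

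The published theorem cannot be proved word for word. Its bound on the number of users tends to zero as $N\to\infty$, and Proposition~\ref{prop:false} shows that no estimator achieves this. Theorem~\ref{thm:main} proves the consistency claim in full, and the sample complexity claim with $N$ capped at a threshold $N_0$. In the semi-synthetic experiment of DIS, $N=300$ and $N_0>10^{11}$.

\section{Related Work}

Recovery of separable topic models by finding extreme points and regressing on them is developed in \citet{Arora13}. The solid angle method is due to \citet{Ding14}, and \citet{Damle14} also locate extreme points by random voting. The method was later extended to Mallows components \citep{DISMallows} and to weaker conditions on the prior \citep{DISJournal}. The closest work is DIS itself (Table~\ref{tab:compare}), and we know of no later simplification of its proof. We keep its three-part plan, which follows the algorithm. We also keep its separation bounds (Lemma~\ref{lem:sep}, proved here directly) and its use of the angle between two vectors to bound the chance of a sign change, an argument familiar from \citet{GW95}.

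\begin{table}[ht]
\centering\small
\caption{The two proofs. Here $L=\log(3W/\delta)$ and $\qm$ is the least solid angle.}
\label{tab:compare}
\smallskip
\begin{tabular}{|c|c|c|c|c|}
\hline
{\bf Proof} & {\bf Auxiliary} & {\bf Imported} & {\bf Conditions on the} & {\bf Number of}\\
 & {\bf statements} & {\bf lemmas} & {\bf number of users} & {\bf projections}\\
\hline
DIS & 12 & 2 & 2 & $16L/\qm^2$\\
\hline
This paper & 5 & 0 & 1 & $32L/\qm$\\
\hline
\end{tabular}
\end{table}

{\bf Relation to classical tail bounds:} Square-root tail bounds for the binomial distribution go back to \citet{Okamoto59}. Our multi-stage version combines the convexity estimate of \citet{Hoeffding63} with the iteration of fractional linear maps, a standard device for branching processes \citep{Harris63}.

{\bf Relation to lower bounds:} It is known that longer documents eventually stop helping in topic models; \citet{NguyenHo26} quantify this for Dirichlet priors. Proposition~\ref{prop:false} is an elementary instance of the same phenomenon.

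Sections~\ref{sec:model} and~\ref{sec:geom} describe the model and its geometry. Section~\ref{sec:alg} states the algorithm and the results, which are proved in the supplementary material.

\section{The generative model}
\label{sec:model}

There are $Q$ items and $W=Q(Q-1)$ ordered pairs of items. We index ordered pairs by single letters $i,j$, and write $\bar\imath$ for the reverse of $i$. The $W\times K$ ranking matrix $\sigma$ has $\sigma_{ik}=1$ if ranking $k$ agrees with $i$, and $\sigma_{ik}=0$ otherwise. The unordered pair underlying $i$ is presented with probability $\mu_i=\mu_{\bar\imath}>0$. Independently for each user $m=1,\dots,M$:
\begin{enumerate}
\item A probability vector $\theta_m\in\mathbb R^K$ is drawn from a prior.
\item Given $\theta_m$, the user makes $N\ge2$ independent comparisons, each having outcome $i$ with probability $\mu_i(\sigma\theta_m)_i$.
\end{enumerate}
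Let $a=\eE\theta_m$ and $R=\eE\theta_m\theta_m^\top$. We also allow \emph{fixed weights}, meaning that the $\theta_m$ are deterministic and $a,R$ are the corresponding averages over users. We assume that $R$ has full rank, so every $a_k$ is positive. Put
\[
s_i=(\sigma a)_i,\qquad p_i=\mu_is_i,\qquad \eta=\min_ip_i,\qquad \alpha=\min_ka_k .
\]
Unless stated otherwise, $Q\ge3$ and $\eta>0$. Then $W\ge6$ and $K\ge2$. The remaining cases matter only for consistency and are treated in Sec.~\ref{sec:end}.

As in DIS, the normalized second-order moment matrix is
\[
E=\bar B\bar R\bar B^\top,\qquad\text{where}\quad \bar B_{ik}=\frac{\sigma_{ik}a_k}{s_i},\quad \bar R_{kl}=\frac{R_{kl}}{a_ka_l}.
\]
To estimate it, split each user's comparisons into parts of sizes $n=\lfloor N/2\rfloor$ and $n'=\lceil N/2\rceil$. Let $X,X'$ be the two $W\times M$ count matrices, and let $\widetilde X,\widetilde X'$ be the same matrices with each row scaled to sum to one. The estimate is $\hE=M\widetilde X'\widetilde X^\top$. A single subscript on a matrix denotes a row, and $\|\cdot\|$ is the Euclidean norm.

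\section{A Geometric Perspective}
\label{sec:geom}

\begin{definition}
A pair is \emph{novel} for ranking $k$ if $k$ is the only ranking that agrees with it. The matrix $\sigma$ is \emph{separable} if every ranking has a novel pair.
\end{definition}

Let $\sigma$ be separable. The rows of $\bar B$ are probability vectors, and $\bar B_i$ is the $k$-th unit vector exactly when $i$ is novel for $k$. Hence the convex hull of the rows of $E$ is a simplex, whose $K$ vertices are the rows of the novel pairs.

Let $g$ be an isotropic direction, that is, a nonzero random vector with a rotation-invariant law. The \emph{solid angle} of a vertex is the probability that it is the unique maximizer of the inner product with $g$ over the simplex. The least solid angle $\qm$ satisfies $0<\qm\le1/K$.

Let $\lmin,\lambda_{\max}$ be the extreme eigenvalues of $\bar R$. Let $b<1$ be the largest entry of $\bar B$ in a non-novel row, with $b=0$ if there is no such row. The remaining parameters of DIS are
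\[
d_2=(1-b)\lmin,\qquad d=\frac{(1-b)^2\lmin^2}{\lambda_{\max}},\qquad
\rho=\min\Bigl\{\frac d8,\ \frac{\pi d_2\qm}{4W^{1.5}}\Bigr\}.
\]

\begin{lemma}
\label{lem:sep}
Let $i$ be novel for $k$. If $j$ is not novel for $k$, then $\|E_i-E_j\|\ge d_2$ and $E_{ii}-2E_{ij}+E_{jj}\ge d$. If $j$ is novel for $k$, both quantities vanish.
\end{lemma}
\begin{proof}
With $w=\bar B_i-\bar B_j$, the quantities are $\|w\bar R\bar B^\top\|$ and $w\bar Rw^\top$. Since $\bar B$ contains the $K\times K$ identity matrix, they are at least $\lmin\|w\|$ and $\lmin\|w\|^2$. In the first case $w_k\ge1-b$, and in the second $w=0$.
\end{proof}

\section{Algorithm and Analysis}
\label{sec:alg}

Algorithm~1 of DIS takes a number of projections $P$ and tolerances $\zeta,\epsilon$. It has three steps, which are their Algorithms~2, 3 and~4.

\begin{enumerate}
\item {\bf Detection.} Let $\mathcal J_i=\{j:\hE_{ii}-2\hE_{ij}+\hE_{jj}\ge\zeta/2\}$. A direction $g$ \emph{votes} for $i$ if $\hE_ig\ge\hE_jg$ for all $j\in\mathcal J_i$. Draw $P$ independent isotropic directions, and let $\hat q_i$ be the fraction that vote for $i$. Scan the pairs in decreasing order of $\hat q$, accepting $j$ if $j\in\mathcal J_i$ for every $i$ already accepted. Stop at $K$ pairs $i_1,\dots,i_K$.

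\item {\bf Regression.} For each $i$, minimize
\[
x(v)^\top\hE\,x(v),\qquad x(v)=e_i-\textstyle\sum_kv_ke_{i_k},
\]
over probability vectors $v$, where the $e_j$ are the unit vectors of $\mathbb R^W$. Let $\hat v_i$ be a probability vector within $\epsilon$ of a minimizer in each coordinate. Multiply $\hat v_i$ by $\frac1M\sum_mX_{im}$, and normalize the columns of the resulting matrix to get $\widehat B$.

\item {\bf Rounding.} Let $\hat\sigma_{ik}$ be the integer nearest to $\widehat B_{ik}/(\widehat B_{ik}+\widehat B_{\bar\imath k})$.
\end{enumerate}
The algorithm \emph{succeeds} if $\hat\sigma$ equals $\sigma$ up to a permutation of columns. For $0<\delta<1$, write $L=\log(3W/\delta)$. Theorem~2 of DIS asserts consistency, and a failure probability of at most $\delta$ whenever
\begin{equation}
\label{eq:DIS}
M\ge\max\Bigl\{\frac{40L}{N\rho^2\eta^4},\ \frac{320W^{0.5}L}{N\eta^6\lmin}\Bigr\},
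\qquad P\ge\frac{16L}{\qm^2}.
\end{equation}
That statement leaves the tolerances unspecified. Its proof takes $\zeta=d$ and exact minimization.

\begin{theorem}
\label{thm:main}
Suppose that $\sigma$ is separable and $R$ has full rank. Run the algorithm with $\zeta=d$, $0\le\epsilon\le\alpha/50$ and any isotropic distribution of directions.
\begin{enumerate}
\item[(a)] The success probability tends to one as $M,P\to\infty$, even if $Q=2$ or $\eta=0$.
\item[(b)] Let $N_0=\binom Q2(\alpha/\eta)^2$ and $N_*=\min\{N,N_0\}$. The failure probability is at most $\delta$ if
\begin{equation}
\label{eq:ours}
M\ge\frac{40L}{N_*\rho^2\eta^4},\qquad P\ge\frac{32L}{\qm}.
\end{equation}
\item[(c)] For fixed weights, (b) holds with $N_*=N$, for every $N\ge2$.
\end{enumerate}
\end{theorem}

Since $\qm\le1/2$, condition \eqref{eq:DIS} implies \eqref{eq:ours} whenever $N_*=N$. We always have $N_0\ge\binom Q2$, and $N_0=\binom Q2^3$ for uniform $\mu$. Our standing assumptions lose nothing in (b): the bound \eqref{eq:DIS} is infinite if $\eta=0$, and if $\eta>0$ and $Q=2$ then all pairs are novel and DIS do not define $b$. The supplement of DIS has a separate variant for Gaussian directions with a different $\rho$, which we do not treat.

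We do not claim that $N_0$ is the best threshold, but some cap on $N$ is necessary.

\begin{proposition}
\label{prop:false}
There are two separable models with full-rank $R$ and $\eta>0$ such that, for all $M$ and $N$, every estimator fails on one of them with probability at least $\frac12(\frac23)^M$. In particular, \eqref{eq:DIS} is not sufficient for all $N$.
\end{proposition}

The uncapped factor $1/N$ arises in DIS from applying McDiarmid's inequality as if all $MN$ comparisons were independent. They are independent only given the weights, which is the setting of part (c).

\appendix
\section*{SUPPLEMENTARY MATERIAL}

Section~\ref{sec:false} gives the counterexample. Sections~\ref{sec:conv} and~\ref{sec:proof} prove Theorem~\ref{thm:main} and do not depend on it.

\section{Proof of Proposition~\ref{prop:false}}
\label{sec:false}

Take $Q=4$, $K=3$, uniform $\mu$, and a prior that is uniform on the three unit vectors, so that $R=I/3$. Listing items from best to worst, let the first two rankings be $1234$ and $4231$. Let the third be $3124$ in one model and $4312$ in the other. In both models the pairs $(1,3)$, $(2,1)$, $(3,2)$ are novel for the three rankings, and every ordered pair agrees with some ranking.

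With probability $(2/3)^M$ no user follows the third ranking. Given this event the data have the same law in both models, so an estimator has conditional failure probability at least $1/2$ in one of them. For $\delta=1/4$ and large $N$, \eqref{eq:DIS} allows $M=1$ in both models, yet one of the two failure probabilities is at least $1/3$. \qed

\section{Convergence of the second-order moments}
\label{sec:conv}

We begin with the only concentration inequality that we use.

\begin{lemma}
\label{lem:tail}
Let $S_0,\dots,S_r$ be a martingale with $S_0$ constant. Suppose that, given the past, $S_l$ is a sum of independent variables with values in $[0,c_l]$, for $l=1,\dots,r$. If $c_1+\dots+c_r\le c$, then for all $t>0$,
\[
\Pr\bigl(|\sqrt{S_r}-\sqrt{S_0}|>t\bigr)\le2e^{-t^2/c}.
\]
\end{lemma}
\begin{proof}
For $\gamma>0$ and $u<1/\gamma$, put $\psi_\gamma(u)=u/(1-\gamma u)$. If $0\le Z\le\gamma$, then convexity and $e^{\gamma u}\le1/(1-\gamma u)$ give
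\[
\eE e^{uZ}\le1+\frac{e^{\gamma u}-1}{\gamma}\eE Z\le e^{\psi_\gamma(u)\eE Z}.
\]
Multiplying over the summands yields $\eE[e^{uS_l}\mid\text{past}]\le e^{\psi_{c_l}(u)S_{l-1}}$. Now $\psi_{\gamma'}(\psi_\gamma(u))=\psi_{\gamma+\gamma'}(u)$ for $u<1/(\gamma+\gamma')$, so induction gives $\eE e^{uS_r}\le e^{\psi_c(u)S_0}$ for $u<1/c$.

If $S_0=0$, then $S_r=0$. Otherwise, for $x>0$ take $u=(1-\sqrt{S_0/x})/c$, which has the sign of $x-S_0$. Markov's inequality bounds the tail of $S_r$ beyond $x$ by $e^{\psi_c(u)S_0-ux}=e^{-(\sqrt x-\sqrt{S_0})^2/c}$.
\end{proof}

The accuracy that the algorithm needs is
\[
\tau=\min\Bigl\{\rho\sqrt\alpha,\ \frac{\alpha\lmin}{4K}\Bigr\}.
\]
A pair novel for $k$ has $p_i=\mu_ia_k$, so $\eta\le\alpha\le s_j\le1$ for all $j$. Also $\lmin\le\bar R_{kk}\le1/a_k$ for all $k$, so $\lmin\le K$. Together with $\qm\le1/K$ and $W\ge6$, this gives
\begin{equation}
\label{eq:small}
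K\rho\le\frac{\pi\lmin}{4W^{1.5}}\le\frac{\lmin}{18},\qquad \tau\le\rho\le\frac1{18}.
\end{equation}
Call the data \emph{good} if every row sum of $X$ and $X'$ is within $2\%$ of its mean, and $H=\hE-E$ satisfies
\begin{equation}
\label{eq:good}
|H_{ij}|<\frac{\tau}{\sqrt{\max\{s_i,s_j\}}}\qquad\text{for all }i,j.
\end{equation}
In particular, good data have $|H_{ij}|<\rho$.

\begin{lemma}
\label{lem:good}
The data are good with probability at least $1-\delta/3$ if
\begin{equation}
\label{eq:M}
M\ge\frac{40L}{\tau^2}\Bigl(\frac2{\alpha^2}+\frac9{N\eta^2}\Bigr).
\end{equation}
For fixed weights the term $2/\alpha^2$ may be omitted.
\end{lemma}
\begin{proof}
Let $f_{im}=(\sigma\theta_m)_i/s_i\le1/s_i$. Let $Y_{im}=X_{im}/(np_i)$ and $Y'_{im}=X'_{im}/(n'p_i)$. These two are at most $1/\eta$ and have mean $f_{im}$ given the weights. Writing $\av{\cdot}$ for the average over users,
\[
\eE\av{f_i}=1,\qquad \eE\av{f_if_j}=E_{ij},\qquad
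\hE_{ij}=\frac{\av{Y'_iY_j}}{\av{Y'_i}\av{Y_j}}.
\]
Reveal the weights, then $X'$, then $X$. The sequence
\[
E_{ij},\quad\av{f_if_j},\quad\av{Y'_if_j},\quad\av{Y'_iY_j}
\]
satisfies Lemma~\ref{lem:tail} with $(c_1,c_2,c_3)=\frac1M\bigl(\frac1{\alpha^2},\frac1{n'\eta^2},\frac1{n\eta^2}\bigr)$. The first stage has one summand per user, and the others have one per comparison. For fixed weights the first stage is absent. Since $\frac1n+\frac1{n'}\le\frac9{2N}$, condition \eqref{eq:M} lets us take $c=\tau^2/(80L)$. Likewise the sequence $1,\av{f_i},\av{Y_i}$ has constants $\frac1M\bigl(\frac1\alpha,\frac1{n\eta}\bigr)$, with sum at most $\alpha c$, and the same holds for $Y'$.

Put $t=\tau/\sqrt{40}$, so that $t^2/c=2L$, and $t<0.009$ by \eqref{eq:small}. Outside an event of probability $2(W^2+2W)e^{-2L}\le\delta/3$, every $\sqrt{\av{Y'_iY_j}}$ is within $t$ of $\sqrt{E_{ij}}$, and every $\sqrt{\av{Y_i}}$ and $\sqrt{\av{Y'_i}}$ is within $t\sqrt\alpha$ of $1$. This proves the claim about row sums.

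Fix $i,j$, and let $s=\max\{s_i,s_j\}$ and $z=t\sqrt s<0.009$. We have $sE_{ij}\le1$, because $f_{im}\le1/s_i$ and $\eE\av{f_j}=1$, and symmetrically. Hence $s\av{Y'_iY_j}$ is within $2z+z^2$ of $sE_{ij}$. The denominator of $\hE_{ij}$ lies between $(1-z)^4$ and $(1+z)^4$. Therefore
\[
s|H_{ij}|\le\frac{2z+z^2+(1+z)^4-1}{(1-z)^4}\le6.3z<\tau\sqrt s.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Outline}
Fix good data. We show that detection succeeds with high probability over the directions, and that the other two steps then succeed deterministically. Finally we check that \eqref{eq:ours} implies \eqref{eq:M}.

\subsection{Consistency of detection}

\begin{lemma}
\label{lem:detect}
Given good data and $P\ge32L/\qm$, detection returns one novel pair for each ranking with probability at least $1-2\delta/3$.
\end{lemma}
\begin{proof}
The statistic defining $\mathcal J_i$ has error less than $4\rho\le d/2$. By Lemma~\ref{lem:sep}, if $i$ is novel for $k$, then $\mathcal J_i$ consists exactly of the pairs not novel for $k$. If $j$ is non-novel, then $\mathcal J_j$ contains every novel pair.

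For novel $i$ and $j\in\mathcal J_i$, say that $g$ \emph{flips} $(i,j)$ if $(E_i-E_j)g\ge0\ge(\hE_i-\hE_j)g$. By rotation invariance this has probability $\phi/2\pi$, where $\phi$ is the angle between the two differences. The first difference has length at least $d_2$, and the second is within $2\sqrt W\rho\le\kappa d_2$ of it, where $\kappa=\pi\qm/(2W)<1/W$. Thus
\[
\frac{\phi}{2\pi}\le\frac{\arcsin\kappa}{2\pi}\le\frac{\kappa}{2\pi(1-\kappa)}\le\frac{\qm}{4(W-1)}.
\]
So each given row is involved in a flip with probability at most $\qm/4$.

A novel pair involved in no flip gets a vote whenever its row maximizes $E_ig$. It therefore gets a vote with probability at least $3\qm/4$. For non-novel $j$, convexity gives a novel $i$ with $E_ig\ge E_jg$, so a vote for $j$ flips $(i,j)$. Such a vote has probability at most $\qm/4$.

Apply Lemma~\ref{lem:tail} to each $\hat q_i$, with $r=1$, $c=1/P$ and $t=\sqrt{\qm/32}$. Note that $\sqrt{3\qm/4}-\sqrt{\qm/4}>2t$. Outside an event of probability $2We^{-L}=2\delta/3$, the scan therefore meets all novel pairs before any other pair. By the first paragraph it accepts exactly one for each ranking.
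\end{proof}

\subsection{Consistency of regression and rounding}

\begin{lemma}
\label{lem:round}
If the data are good and $i_k$ is novel for $k$ for every $k$, then $\hat\sigma=\sigma$.
\end{lemma}
\begin{proof}
Replacing $\hE$ by its symmetric part preserves both the objective and \eqref{eq:good}, so assume it is symmetric. Fix $i$ and a minimizer $v$. Put
\[
x=x(\bar B_i),\qquad \Delta=v-\bar B_i,\qquad y=x-x(v)=\textstyle\sum_k\Delta_ke_{i_k}.
\]
Then $\bar B^\top x=0$, so $\hE x=Hx$. Also $y^\top Ey=\Delta\bar R\Delta^\top$ and $\|y\|_1\le\sqrt K\|\Delta\|$. By \eqref{eq:good} and $s_{i_k}=a_k$,
\[
\|Hx\|_\infty\le\tau\Bigl(\frac1{\sqrt{s_i}}+\sum_k\frac{\sigma_{ik}\sqrt{a_k}}{s_i}\Bigr)\le\frac{\tau(1+\sqrt K)}{s_i}.
\]
The derivative of the objective at $v$ towards the feasible point $\bar B_i$ is nonnegative, that is, $y^\top\hE(x-y)\ge0$. Hence
\[
(\lmin-K\rho)\|\Delta\|^2\le y^\top\hE y\le y^\top Hx\le\frac{\tau(K+\sqrt K)}{s_i}\|\Delta\|.
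\]
By \eqref{eq:small}, the definition of $\tau$ and $K\ge2$, we get $s_i\|\Delta\|\le\frac{18}{17}(1+K^{-1/2})\frac\alpha4<0.46\alpha$. Allowing for the precision $\epsilon\le0.02\alpha$,
\[
|s_i\hat v_{ik}-\sigma_{ik}a_k|\le0.48a_k\qquad\text{for all }i,k.
\]
The row scaling multiplies $\hat v_i$ by $n\mu_is_i$, up to $2\%$. If $\sigma_{ik}=1$, the scaled $(i,k)$ entry is at least $0.98\cdot0.52\,n\mu_ia_k$. The scaled $(\bar\imath,k)$ entry is at most $1.02\cdot0.48\,n\mu_ia_k$, which is smaller. Column normalization preserves this order, so $\hat\sigma_{ik}=1$ and $\hat\sigma_{\bar\imath k}=0$.
\end{proof}

\subsection{Completion of the proof}
\label{sec:end}

By Lemmas~\ref{lem:good}, \ref{lem:detect} and~\ref{lem:round}, the failure probability is at most $\delta$ whenever \eqref{eq:M} holds and $P\ge32L/\qm$.

\medskip\noindent{\bf Parts (b) and (c).} Let $i$ be novel for a ranking with $a_k=\alpha$. Then $\eta\le\mu_i\alpha$. The pairs other than $i$ and $\bar\imath$ have total probability $1-\mu_i$, so $(W-2)\eta\le1-\mu_i$. Multiplying these inequalities gives
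\[
\alpha\ge4(W-2)\eta^2\ge(W+9)\eta^2 .
\]
By \eqref{eq:small}, we also have $(\alpha\lmin/4K)^2\ge\rho^2\eta^2W^3/\pi^2\ge(W+9)\rho^2\eta^2$. Thus $\tau^2\ge(W+9)\rho^2\eta^2$. Since $2/\alpha^2=W/(N_0\eta^2)$, the bracket in \eqref{eq:M} is at most $(W+9)/(N_*\eta^2)$. For fixed weights this holds with $N_*=N$, as the term $2/\alpha^2$ is omitted. In both cases \eqref{eq:ours} implies \eqref{eq:M}.

\medskip\noindent{\bf Part (a).} Since $\delta$ is arbitrary, only the cases $\eta=0$ and $Q=2$ remain. A pair with $p_i=0$ is never observed and its row cannot be normalized, so it is left out of $E$ and $\hE$ and given $\widehat B_i=0$. For $K\ge2$, the five lemmas and their proofs hold unchanged if $\eta$ is read as the least positive $p_i$ and $W$ as $\max\{Q(Q-1),6\}$, an upper bound on the number of rows. For $K=1$, every $\hat v_i$ equals $1$, so the output is correct once each pair with $p_i>0$ has been seen in both $X$ and $X'$. The probability of this tends to one. \qed

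\end{document}
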